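# Reconstructing phylogenies from noisy quartets: exact maximum likelihood in expected polynomial time, and tight failure bounds under limited independence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In the model of Wu, Kao, Lin and You, every quartet topology of an unknown phylogeny on $n$ taxa is independently replaced, with probability $p$, by one of the two wrong topologies chosen uniformly. For $p<1/3$ they gave an $O(n^5)$-time algorithm whose guaranteed success probability stays bounded away from 1. Brown and Truszkowski later obtained success probability $1-o(1)$ in $O(n\log n)$ time. We determine the best possible success probability and how much independence is needed.

**Results:** Let $0<p<2/3$ be fixed and known. Our first algorithm takes $O(n\log n)$ time. If the quartet topologies are only $k$-wise independent, for a fixed $k\ge4$, it fails with probability $O(n^{1-\lfloor k/2\rfloor})$. This order is optimal in the worst case, and under 3-wise independence no algorithm can guarantee a vanishing failure probability.

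Our second algorithm solves the NP-hard Maximum Quartet Consistency problem exactly on every complete input. Under fully independent errors its expected running time is $O(n^4)$, which is linear in the input size, and it returns a maximum likelihood phylogeny. Its failure probability on the worst phylogeny is then $(1+o(1))\frac{\kappa}{3}\sqrt n\,\rho^{n-3}$, where $\rho=p/2+\sqrt{2p(1-p)}<1$ and $\kappa$ is an explicit function of $p$. No algorithm has an asymptotically smaller worst-case failure probability.

**Conclusion:** For every fixed $p<2/3$, the optimal success probability under independent errors is attainable in expected polynomial time. Four is the least order of independence that guarantees reconstruction with probability tending to 1.

## Background

A *phylogeny* on a set $S$ of $n$ taxa is an unrooted tree whose leaves are the taxa and whose internal nodes have degree 3. A set of four taxa is a *quartet*. A phylogeny induces one of three *topologies* on each quartet, and we write $[a,b|c,d]$ for the one in which an edge separates $a,b$ from $c,d$. Quartet-based methods estimate these topologies separately and then combine them. Some estimates are wrong, so the question is how reliably the true phylogeny $T_{\rm true}$ can still be recovered.

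Wu et al. [1] studied this question for independent errors of probability $p<1/3$. Their main result (Theorem 4 of [1]) concerns an $O(n^5)$-time algorithm, M-VOTE. Provided that it finds a compatible set of five taxa, its success probability is at least
$$\Big(1+y^2+\tfrac12y^4+\tfrac1{16}y^5\Big)^{-1},\qquad y=\frac p{1-p},$$
times a product of further factors smaller than 1. They also suggested that voting should remain reliable under other error distributions.

Later work falls into two groups. The first designs reconstruction algorithms directly. The closest result is that of Brown and Truszkowski [2], who reach success probability $1-o(1)$ in $O(n\log n)$ time under independent errors. They work out the case $(1-p)^3>1/2$ and sketch an extension to larger $p$. Their failure bound contains a term $O(1/\log\log n)$. Emamjomeh-Zadeh and Kempe [3] reach any prescribed confidence for rooted trees, but in their model a repeated query receives a fresh answer. Arvanitakis et al. [4] allow every $p<2/3$ and use only $O(n)$ random quartets, but recover the phylogeny approximately.

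The second group concerns the Maximum Quartet Consistency (MQC) problem, which asks for a phylogeny agreeing with as many input topologies as possible. It is NP-hard even for complete inputs [5], for which it has an approximation scheme [6]. Brown and Truszkowski [2] proved, by an argument valid for $p<1/2$, that its optimum is $T_{\rm true}$ with probability $1-o(1)$. They compute this optimum by exhaustive search on very few taxa. Lin [7] solves complete instances with $E$ errors in $2^{O(E^{1/4})}+n^{O(1)}$ time. In our model $E$ is of order $n^4$, so this bound is exponential.

We improve the result of Wu et al. in both respects. Theorem 4 keeps the running time of [2], covers every fixed $p<2/3$, gives a polynomially small failure probability, and needs only 4-wise independence. Theorem 7 computes the exact MQC optimum in expected $O(n^4)$ time under full independence. Theorems 8 and 9 show that the resulting failure probabilities are optimal, up to a factor $1+o(1)$ under full independence and up to a constant factor under limited independence.

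Several ingredients are borrowed. Voting at separators comes from [1]. Searching by a backtracking random walk is due to Feige et al. [8], and was applied to regions of a phylogeny with two border nodes in [2]. Refining a random sample through small buckets follows Clarkson and Shor [9]. Lemma 5 sharpens Lemmas 4 and 5 of [2] and uses their four-cell argument. Combining a certificate with slower fallback searches is the method of Dyer and Frieze [10]. Braverman and Mossel [11] proved an analogue of Theorem 7 for noisy sorting, with polynomial time and high probability. The main new ingredients are an optimality certificate for MQC (Lemma 6) and a search whose failure probability does not grow with its length, even under limited independence (Lemma 3).

## Methods

We first fix the model and a subroutine shared by both algorithms. We then present the algorithms and the matching lower bounds.

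### Probabilistic model of quartet generation

The input $Q$ gives one topology $Q(q)$ for every quartet $q$. Write $T(q)$ for the topology induced by a phylogeny $T$. We assume that $Q(q)=T_{\rm true}(q)$ with probability $1-p$, and that $Q(q)$ equals each other topology with probability $p/2$. The errors are *independent* if all the $Q(q)$ are mutually independent, and *$k$-wise independent* if any $k$ of them are. Reading an entry again gives the same answer.

Throughout, $0<p<2/3$ and $k$ are fixed and known, and implied constants may depend on them. Put
$$\theta=1-3p/2>0,\qquad m=\lfloor k/2\rfloor .$$
Reading an entry of $Q$ or a uniformly random entry of an array takes $O(1)$ time. Logarithms are to base 2. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exhaustively.

We use some standard facts [12]. A phylogeny is determined by its quartet topologies, and there are at most $(2n)^n$ phylogenies on $S$. Every edge defines a *split* of $S$ into two *sides*. If a split of $T$ is absent from $T'$, then it *crosses* some split of $T'$: all four intersections of their sides are nonempty. We call these intersections *cells*. The *median* of three nodes is the node common to the three paths between them.

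For every phylogeny fix a plane drawing by a rule based on the taxon names. This orders its taxa around a circle. Every side of a split is an *arc* of this circle, and we count all of $S$ as an arc too. If $x_1,x_2,x_3,x_4$ occur in this circular order, the phylogeny does not induce $[x_1,x_3|x_2,x_4]$.

For a topology $\tau$ of a quartet $q$, define the *deviation*
$$e_T(\tau)=\mathbf 1[Q(q)=\tau]-\frac p2-\theta\,\mathbf 1[T(q)=\tau].$$
Its absolute value is at most 1, and it has mean zero when $T=T_{\rm true}$. Let $X$ be the sum of the deviations, for $T_{\rm true}$, of $N$ fixed topologies on distinct quartets. For independent errors, Hoeffding's inequality gives
$$\Pr[|X|>\lambda]\le2\exp(-2\lambda^2/N).\tag{1}$$
For $k$-wise independent errors and any fixed $\gamma>0$,
$$\Pr[|X|>\gamma N]=O(N^{-m}).\tag{2}$$
Indeed, in the expansion of $\mathbb E X^{2m}$ every term in which some quartet occurs exactly once vanishes. Only $O(N^m)$ terms remain, and Markov's inequality applies.

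### Finding a balanced split

For distinct taxa $a,b,c$, remove their median from $T=T_{\rm true}$. Let $H(a;b,c)$ be the taxon set of the component containing $a$, and let $w(a;b,c)$ be its size. A fourth taxon $x$ belongs to this set exactly when $T$ induces $[a,x|b,c]$. Hence the estimate
$$\hat w(a;b,c)=1+\frac1\theta\sum_{x\notin\{a,b,c\}}\Big(\mathbf 1\big[Q(\{a,b,c,x\})=[a,x|b,c]\big]-\frac p2\Big)$$
satisfies
$$\hat w(a;b,c)-w(a;b,c)=\frac1\theta\sum_{x\notin\{a,b,c\}}e_T([a,x|b,c]).\tag{3}$$

Given estimates $\tilde w$, the procedure SPLIT *accepts* the ordered triple $(a,b,c)$ if $0.3n\le\tilde w(a;b,c)\le0.85n$. It then returns the set of all $x\notin\{b,c\}$ such that
$$\tilde w(b;x,c)\le\tilde w(b;a,c)+\frac n{10}\quad\text{and}\quad\tilde w(c;x,b)\le\tilde w(c;a,b)+\frac n{10}.$$
It uses at most $2n$ estimates. Call the triple *central* if $n/3\le w(a;b,c)\le5n/6$.

**Lemma 1** *At least a fraction $1/200$ of the ordered triples are central. If the estimates used by SPLIT have error at most $n/100$, then it accepts every central triple. Under the same condition, whenever it accepts it returns $H(a;b,c)$, and both sides of this split have at least $n/8$ taxa.*

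PROOF. By Jordan's theorem [13], a tree with at least three leaves has a *separator*: an internal node whose removal leaves at most half of the leaves in each component. Thus some split has a side $U$ with $n/3\le|U|\le n/2$.

Choose $a\in U$. Choose $b$ among the first and $c$ among the last $\lfloor|S-U|/3\rfloor$ taxa of the arc $S-U$. Then $H(a;b,c)$ is an arc that contains $U$ and avoids $b$ and $c$. It therefore misses the middle part of $S-U$, which has at least $n/6$ taxa. These triples are central, and they form a fraction at least $1/108-o(1)$ of all ordered triples.

A central triple is clearly accepted. For an accepted triple, $H=H(a;b,c)$ has between $0.29n$ and $0.86n$ taxa. List the subtrees hanging off the path from $b$ to $c$ in order; one of them has taxon set $H$. The number of taxa in the subtrees before that of $x$ is $w(b;x,c)-1$, and the number in those after it is $w(c;x,b)-1$. If $x\in H$, both numbers are the same as for $a$. Otherwise one of them exceeds its value for $a$ by at least $|H|$. Differences of estimates have error at most $n/50$, so SPLIT distinguishes the two cases. □

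### An $O(n\log n)$-time algorithm for $k$-wise independent errors

Algorithm S-VOTE (Table 1) first finds a balanced split. It then reconstructs each side $A$ as a rooted tree, using the other side $O$ as a large outgroup. Let $\ell=\lceil C\log n\rceil$ for a sufficiently large constant $C$.

**Votes.** A *box* is a product $X_1\times X_2\times X_3\times O$, with $X_1,X_2,X_3$ disjoint subsets of $A$, such that $T_{\rm true}$ pairs the four coordinates in the same way on all its quartets. A *vote* with $g$ samples draws $g$ quartets of the box with replacement and returns the pairing most frequent in $Q$.

A box is *reliable* if the fraction of its quartets showing each pairing is within $\theta/4$ of its expectation. By (2), a fixed box with $N$ quartets is unreliable with probability $O(N^{-m})$. In a reliable box the true pairing leads by at least $\theta/2$. Given $Q$, a vote on it therefore errs with probability at most $2\exp(-g\theta^2/8)$.

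**Levels and buckets.** Put $R_0=A$. Obtain $R_{j+1}$ by discarding each taxon of $R_j$ independently with probability $1/2$, and continue until the set is empty. Let $T_j$ be the true rooted tree on $R_j$, with an extra edge above its root leading to a leaf that stands for $O$.

Each $x\in R_j-R_{j+1}$ attaches to one edge of $T_{j+1}$. The taxa attaching to an edge form its *bucket*. To *resolve* a nonempty bucket $B$, take the taxon $z$ of least name below the edge. Determine the rooted topology of each triple in $B\cup\{z\}$ by a vote with $\ell$ samples from $O$, and build the rooted tree on $B\cup\{z\}$ by insertion. This tree replaces the edge, with the subtree formerly below the edge in place of $z$. The time is $O(|B|^3\ell)$. If $R_{j+1}$ is empty, all of $R_j$ is one bucket and no $z$ is needed.

**Table 1:** S-VOTE$(S,Q,p,k)$

| Step | Action |
|---|---|
| 1 | Run SPLIT on independent uniform ordered triples until one is accepted. Estimate the sum in each $\hat w$ from $\ell$ random terms. |
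| 2 | For each side $A$ of the resulting split, with $O=S-A$: |
| 2.1 | Draw the sets $R_j$. |
| 2.2 | For decreasing $j$, locate every taxon of $R_j-R_{j+1}$ in $T_{j+1}$, and resolve the buckets to obtain $T_j$. |
| 3 | Join the roots of the two trees by an edge and output the result. |

The algorithm reports failure if a step cannot be carried out, or if it exceeds $C'n\log n$ operations for a sufficiently large constant $C'$.

It remains to explain how a taxon is located. A *region* of $T_{j+1}$ is a subtree in which every node has degree 1 or 3. Its *border nodes* are its leaves that are internal in $T_{j+1}$. *Cutting* a region at one of its internal nodes divides its edges into three regions.

**Lemma 2** *Let $T_{j+1}$ have $E$ edges and put $D=\lceil\log E\rceil$. In $O(E\log n)$ time one can construct partitions $P_0,\dots,P_D$ of its edges into regions, where $P_0$ consists of the whole tree, with the following properties.*

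1. *A region of $P_i$ has at most $2^{D-i}$ edges and at most two border nodes.*
2. *For $i<D$, it is cut at no more than two nodes, into at most five regions of $P_{i+1}$.*
3. *Each of its border nodes and cut nodes has more than $2^{D-i-3}$ taxa below it.*

PROOF. Let $i<D$. A region of $P_i$ with at most $2^{D-i-1}$ edges is kept whole. Any other region, say with $s$ leaves and $2s-3$ edges, is cut at a separator. Each piece has at most $s-1$ edges. Since $2s-3$ is odd and at most $2^{D-i}$, we have $s-1\le2^{D-i-1}$. At most one piece has three border nodes. We cut that piece at their median, which leaves two border nodes in each new piece. This proves 1 and 2, and each partition takes linear time.

At least $s/2$ leaves of the region lie below the separator. They account for at least $s/2>2^{D-i-3}$ distinct taxa. A median has one of the three border nodes below it, and every border node was a cut node at the same or an earlier stage. Property 3 follows by induction. □

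Put $P_i=P_D$ for $i>D$. The pairs $(i,Y)$ with $Y\in P_i$ form an infinite *search tree* under inclusion; we call them *states*. At an internal node of $T_{j+1}$ whose child subtrees have taxon sets $X_1$ and $X_2$, the true pairing on $\{x\}\times X_1\times X_2\times O$ tells in which direction the edge of $x$ lies.

To locate $x$, we walk for $\ell$ steps from the root state. At a state $(i,Y)$, we vote at every border node and cut node of $Y$, using a constant number of fresh samples. If some border vote points out of $Y$, we move to the parent. Otherwise we move to the child selected by the votes at the cut nodes. At the end we return the current region if it is a single edge.

**Lemma 3** *Fix a true split with both sides of size at least $n/8$, a set $R_{j+1}\subseteq A$, and a taxon $x\in A-R_{j+1}$. For $k$-wise independent errors, the walk on $T_{j+1}$ returns the edge of $x$ with probability $1-O(n^{-m})$.*

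PROOF. The states containing the edge of $x$ form an infinite ray. For any state, let $\phi$ be its distance from the ray minus the depth of the nearest state on the ray. Exactly one move from each state is correct, and it lowers $\phi$ by 1. Every other move raises $\phi$ by 1.

Call a state reliable if its at most four boxes are reliable. Choose the constant sample size so that, at a reliable state, the move is wrong with probability at most $1/11$. By Lemma 2, the boxes of a state at depth $i\le D$ have at least $2^{D-i}n/128$ quartets. The state is therefore unreliable with probability $O((2^{D-i}n)^{-m})$.

Fix $Q$. Define an *ideal walk* that behaves like the real one at reliable states and always moves correctly at unreliable states. The two walks coincide until they first reach an unreliable state. For the ideal walk, $10^{\phi}$ is a supermartingale. To reach a given state at distance $r$ from the ray, it must first visit the nearest state on the ray and afterwards raise $\phi$ by $r$. By the maximal inequality this has probability at most $10^{-r}$, whatever $Q$ is.

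At each depth, at most $5^r$ states have distance $r$ from the ray. A state deeper than $D$ has the same boxes as its ancestor at depth $D$. Averaging over $Q$, the probability of ever reaching an unreliable state is thus at most
$$\sum_{i=0}^D\sum_{r\ge0}5^r10^{-r}\cdot O\big((2^{D-i}n)^{-m}\big)=O(n^{-m}).$$

Finally, the number of wrong moves of the ideal walk is dominated by a binomial variable with parameters $\ell$ and $1/11$. It is at most $\ell/4$ except with probability $e^{-\Omega(\ell)}=O(n^{-m})$. In that case the walk ends with $\phi\le-\ell/2<-D$. The search tree does not branch below depth $D$, so the walk ends on the ray, at a single edge. □

**Theorem 4** *Fix $0<p<2/3$ and $k\ge4$. Algorithm S-VOTE runs in $O(n\log n)$ time. For every $T_{\rm true}$ and every distribution of $k$-wise independent errors, it outputs $T_{\rm true}$ with probability $1-O(n^{1-\lfloor k/2\rfloor})$.*

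PROOF. We first analyze Step 2 for a fixed true split with both sides of size at least $n/8$.

Order $A$ from left to right in the drawing of $T_{\rm true}$. A *gap* at level $j$ is a maximal run of consecutive members of $R_j$ that are discarded. A true bucket is the difference of two nested intervals of $R_j$, so it is the union of at most two pieces of gaps. Since buckets are disjoint, the sum of $|B|^3$ over all buckets is at most four times the sum of the cubed gap lengths.

List the discarding coins level by level, from left to right, and extend the list to an infinite sequence of fair coins. Each taxon is discarded once, so the gaps are disjoint pieces of the first $n$ maximal runs of discards. The lengths of these runs are independent geometric variables. Also, $\sum_j|R_j|$ is a sum of $|A|$ independent geometric variables. All moments of these variables are finite, so the calculation proving (2) shows that
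$$\sum_B|B|^3=O(n)\quad\text{and}\quad\sum_j|R_j|=O(n)\tag{4}$$
except with probability $O(n^{-m})$.

Condition on sets $R_j$ satisfying (4). A run without mistakes takes $O(n\log n)$ time. It performs $O(n)$ searches and $O(n)$ bucket votes, whose trees and boxes are determined by $T_{\rm true}$ and the sets $R_j$. Each fails with probability $O(n^{-m})$, by Lemma 3 and the bounds on votes. The first mistake of the actual run must be one of these failures. So Step 2 finishes correctly and in time with probability $1-O(n^{1-m})$.

Now consider Step 1. By (2), (3) and Hoeffding's inequality for the sampling, a given estimate has error greater than $n/100$ with probability $O(n^{-m})$. For an ordered triple $t$, let $F(t)$ be the event that one of the following happens:

- one of its at most $2n$ estimates has such an error;
- its true split has both sides of size at least $n/8$, and Step 2 fails on that split.

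We have shown that $\Pr[F(t)]=O(n^{1-m})$, uniformly in $t$.

Let $t_1,t_2,\dots$ be the random triples and let $G$ be the index of the first central one. By Lemma 1, the algorithm succeeds unless $G>\ell$ or $F(t_i)$ occurs for some $i\le G$. The event $i\le G$ depends only on $t_1,\dots,t_{i-1}$, so it is independent of $F(t_i)$. Since $\mathbb EG\le200$, the failure probability is at most
$$(199/200)^\ell+200\cdot O(n^{1-m})=O(n^{1-m}).\qquad\square$$

### Improvements: the most likely phylogeny in $O(n^4)$ expected time

The *score* $s(T)$ is the number of quartets with $T(q)=Q(q)$. For independent errors, the likelihood of $T$ is
$$(1-p)^{s(T)}(p/2)^{\binom n4-s(T)},$$
which increases with the score. So the MQC optima are exactly the maximum likelihood phylogenies. We develop a test that confines all these optima to a small neighborhood of a candidate.

For phylogenies $T$ and $T'$, let $\Delta$ be the set of quartets on which they differ, and put $d=|\Delta|$. By the definition of the deviations,
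$$s(T)-s(T')=\theta d+\sum_{q\in\Delta}f(q),\qquad f(q)=e_T(T(q))-e_T(T'(q)).\tag{5}$$
For an unordered triple $t$, let $h(t)$ be the number of quartets of $\Delta$ containing $t$. Then $h(t)\le n$ and $\sum_th(t)=4d$. We write $t+x$ for $t\cup\{x\}$.

Let $N_j(T)$ be the set of phylogenies that agree with $T$ after at most $j$ taxa are deleted. By choosing the taxa and reinserting them, we see that $|N_j(T)|\le(2n^2)^j$ and that this set can be listed in $n^{O(j+1)}$ time.

A *pitchfork* is a side of a split that consists of exactly three taxa. It has three *resolutions*, according to which two of its taxa are siblings. Changing the resolution changes exactly the $n-3$ quartets containing the pitchfork.

**Lemma 5** *Let $T\ne T'$.*

1. *Every quartet of $\Delta$ contains a triple $t$ with $h(t)\ge n/4$.*
2. *$T'\in N_{\lfloor16d/n\rfloor}(T)$.*
3. *If $d<2n-8$, then $T'$ arises from $T$ by changing the resolution of one pitchfork.*

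PROOF. For $q\in\Delta$, take a split of $T$ inducing $T(q)$ and a split of $T'$ inducing $T'(q)$. They cross, and $q$ has one taxon in each cell. Every quartet with one taxon in each cell belongs to $\Delta$. The largest cell has at least $n/4$ taxa, so the three taxa of $q$ outside it prove 1.

At most $16d/n$ triples satisfy $h(t)\ge n/4$. Deleting one taxon from each destroys every quartet of $\Delta$, which proves 2.

For 3, four positive integers with sum $n$ have product at least $2(n-4)$, unless they are $1,1,1,n-3$. So every split of $T$ absent from $T'$ has a side $\{a,b\}$ and crosses a split of $T'$ with a side $\{a,c\}$. All $n-3$ quartets containing $\{a,b,c\}$ then lie in $\Delta$. Two such splits of $T$ would give distinct triples, because their two-taxon sides are disjoint, and hence $d\ge2(n-3)-1$. Thus there is exactly one.

Contracting its edge gives a tree with one node of degree 4, which both $T$ and $T'$ refine. The four subtrees at that node are the four cells, so $\{a,b,c\}$ is the required pitchfork. □

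The test uses the constants
$$J=\lceil4608/\theta\rceil,\qquad K=\lceil27648J/\theta\rceil,\qquad\varepsilon=\frac{\theta}{192K},\qquad\eta=\frac{\theta}{4K^8},$$
and a constant $L$ large enough that $2(8L)^{4L}\exp(-2\eta^2L^4)\le\eta$. It computes two statistics of a candidate $T$.

**The local statistic.** A triple $t$ is *bad* for $T$ if, for some labelling $t=\{a,b,c\}$ and some arc $I$ of $T$,
$$\Big|\sum_{x\in I-t}e_T([a,x|b,c])\Big|>\varepsilon n .$$
Let ${\rm bad}(T)$ be the number of bad triples. A triple can be tested in $O(n)$ time by prefix sums, so ${\rm bad}(T)$ takes $O(n^4)$ time.

**The global statistic.** Divide $S$, independently of $Q$, into groups of $L$ taxa, with fewer than $L$ left over. Each choice of four groups gives a set $\Gamma$ of $L^4$ quartets with one taxon in each group. Let $u_0=O(n^3)$ be the number of quartets in no such set, and put
$$u(T)=u_0+\sum_\Gamma\max_{T''}\Big|\sum_{q\in\Gamma}e_T(T''(q))\Big|,$$
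where $T''$ ranges over the phylogenies on the $4L$ taxa involved. Since $L$ is constant, $u(T)$ takes $O(n^4)$ time. For every phylogeny $T'$ on $S$, including $T$ itself,
$$\Big|\sum_qe_T(T'(q))\Big|\le u(T).\tag{6}$$

The next lemma is deterministic and holds for every complete input.

**Lemma 6** *Suppose that $u(T)\le\eta n^4$. Then every $T'$ with $s(T')\ge s(T)$ belongs to $N_j(T)$, where $j=\lfloor256\,{\rm bad}(T)/\theta\rfloor$. In particular, if also ${\rm bad}(T)=0$, then $T$ is the unique MQC optimum.*

PROOF. Let $T'\ne T$ satisfy $s(T')\ge s(T)$. By (5) and (6), $\theta d\le2u(T)$, so
$$d<(n/K^2)^4.\tag{7}$$
Divide the circular order of $T$ into $K$ arcs, called *blocks*, each with at most $2n/K$ taxa.

*Step 1: for any split of $T$ or $T'$, one can remove at most $4n/K$ taxa so that the rest of each block lies on one side.*

Call a block mixed if it has at least $n/K^2$ taxa on each side. Suppose that four blocks are mixed. Take $x_1,\dots,x_4$ from them in circular order, alternating between the two sides. This gives at least $(n/K^2)^4$ quartets on which the split induces $[x_1,x_3|x_2,x_4]$, a topology that $T$ does not induce. That is impossible for a split of $T$, and contradicts (7) for a split of $T'$. So at most three blocks are mixed. Removing the smaller part of every block removes at most $3n/K+K\cdot n/K^2=4n/K$ taxa.

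*Step 2: distribute the sum in (5) among the triples.*

For $q\in\Delta$, put $M(q)=\sum_{t\subset q}h(t)$. By Lemma 5, $M(q)\ge n/4$. We have the identity
$$\sum_{q\in\Delta}f(q)=\sum_th(t)Z(t),\qquad Z(t)=\sum_{x\notin t}z_t(x),\tag{8}$$
where $z_t(x)=f(t+x)/M(t+x)$ if $t+x\in\Delta$, and $z_t(x)=0$ otherwise. Since $|f|\le2$, we have $|z_t(x)|\le8/n$ and $|Z(t)|\le8$.

We now fix a triple $t$ that is not bad and show that $|Z(t)|\le\theta/8$.

*Step 3: a few splits nearly determine $M(t+x)$.*

For each of the two trees and each pair $\{a,b\}\subset t$, list the subtrees hanging off the path from $a$ to $b$. Mark a subtree if the running total of their sizes reaches or passes a new multiple of $n/J$ there. Select the two path edges next to each marked subtree. These at most $2J$ edges divide the path into stretches. Each stretch carries either a single subtree or fewer than $n/J$ taxa. Also select the three edges at the median of $t$ in each tree. In total we have selected at most $12J+6\le18J$ splits.

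Suppose that no selected split separates $x,x'\notin t$. Then in each tree the topology of $t+x'$ is that of $t+x$ with $x'$ in place of $x$. In particular, $t+x\in\Delta$ if and only if $t+x'\in\Delta$.

The topology of $\{a,b,x,y\}$ records whether the subtree of $y$ precedes, equals or follows that of $x$ along the path from $a$ to $b$. Since $x$ and $x'$ lie in the same stretch, replacing $x$ by $x'$ changes this answer for at most $n/J$ taxa $y$ in each tree. The quartet $\{a,b,x,x'\}$ contributes equally for $x$ and $x'$. Hence
$$|h(\{a,b,x\})-h(\{a,b,x'\})|\le2n/J .$$
Summing over the three pairs gives $|M(t+x)-M(t+x')|\le6n/J$. When these quartets lie in $\Delta$, it follows that
$$\Big|\frac1{M(t+x)}-\frac1{M(t+x')}\Big|\le\frac{96}{Jn}.\tag{9}$$

*Step 4: compare $Z(t)$ with sums over blocks.*

Apply Step 1 to all selected splits. This removes a set $W$ of at most $72Jn/K$ taxa. In each block $I$, choose $x_I\in I-W-t$ if possible. If $x_I$ exists and $t+x_I\in\Delta$, define for all $x\in I-t$
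$$z^*(x)=\frac{e_T(\tau_x)-e_T(\tau'_x)}{M(t+x_I)},$$
where $\tau_x$ and $\tau'_x$ are $T(t+x_I)$ and $T'(t+x_I)$ with $x$ in place of $x_I$. In all other blocks put $z^*(x)=0$.

Since $t$ is not bad and $I$ is an arc, the sum of $z^*$ over $I-t$ has absolute value at most $2\varepsilon n\cdot4/n=8\varepsilon$. For $x\notin W$, either $z_t(x)=z^*(x)=0$ or the two have the same numerator. So (9) gives $|z_t(x)-z^*(x)|\le192/(Jn)$. For $x\in W$ the difference is at most $16/n$. Therefore
$$|Z(t)|\le8K\varepsilon+\frac{192}J+\frac{1152J}K\le\frac\theta8 .$$

*Step 5: conclusion.* By (5) and (8),
$$0\ge s(T)-s(T')\ge\theta d-\frac\theta8\cdot4d-8n\,{\rm bad}(T).$$
Thus $d\le16n\,{\rm bad}(T)/\theta$, and part 2 of Lemma 5 finishes the proof. □

Candidates come from a deterministic procedure DECODE$(S')$, which uses only quartets inside $S'\subseteq S$. It computes all the estimates $\hat w$ within $S'$ and runs SPLIT, with $|S'|$ in place of $n$, on the first accepted triple. For each triple within one side, it takes the most frequent pairing over all fourth taxa from the other side. It then builds the two rooted trees and joins them. If any step is impossible, it returns nothing. The time is $O(n^4)$.

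Algorithm C-VOTE is given in Table 2.

**Table 2:** C-VOTE$(S,Q,p)$

| Step | Action |
|---|---|
| 1 | For $r=0$ and then $r=\lfloor\sqrt n\rfloor$, and for every set $W$ of $r$ taxa: |
| 1.1 | Run DECODE$(S-W)$. |
| 1.2 | For every phylogeny $T$ obtained by inserting $W$ into the result, test whether $u(T)\le\eta n^4$ and ${\rm bad}(T)\le r$. |
| 1.3 | If some $T$ passes, output a uniformly random highest-scoring member of $N_{\lfloor256r/\theta\rfloor}(T)$ and stop. |
| 2 | Score all phylogenies and output a uniformly random highest-scoring one. |

**Theorem 7** *Fix $0<p<2/3$. On every complete input, C-VOTE outputs a uniformly random MQC optimum. For independent errors and every $T_{\rm true}$, its expected running time is $O(n^4)$. For independent errors and every $n$, no algorithm has a higher success probability averaged uniformly over $T_{\rm true}$.*

PROOF. By Lemma 6, the set searched in Step 1.3 contains every optimum. This proves the first statement. The last follows because maximum likelihood maximizes the success probability under a uniform prior.

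The round $r=0$ takes $O(n^4)$ time. The second round takes $\exp(O(\sqrt n\log n))$ time, and Step 2 takes $\exp(O(n\log n))$ time. We bound the probabilities of reaching the latter two. Write $T=T_{\rm true}$.

*If $u(T)\le\eta n^4$ and ${\rm bad}(T)\le r$, the algorithm stops by the end of round $r$.* Some set $W$ of $r$ taxa meets every bad triple. Put $S'=S-W$. By (3), every estimate within $S'$ has error at most $(\varepsilon n+r)/\theta\le|S'|/100$. By Lemma 1, DECODE finds a true split of the restriction of $T$ to $S'$. Each side $O$ has at least $|S'|/8$ taxa and is the intersection of $S'$ with an arc of $T$.

For a triple in the other side, the three counts over $O$ are therefore within $\varepsilon n+r<\theta|O|/2$ of $(1-p)|O|$, $p|O|/2$ and $p|O|/2$, where the first belongs to the true pairing. So the true pairing wins, and DECODE returns the restriction of $T$. Hence $T$ is among the candidates in Step 1.2, and it passes.

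*The global statistic.* By (1), a union bound and the choice of $L$, the term of $u(T)$ belonging to a given $\Gamma$ exceeds $\eta L^4$ with probability at most $\eta$. It lies in $[0,L^4]$, so its mean is at most $2\eta L^4$. There are at most $n^4/(24L^4)$ such terms, and they are independent. Their sum has mean at most $\eta n^4/12$. Hoeffding's inequality gives
$$\Pr[u(T)>\eta n^4]\le\exp(-\Omega(n^4)).$$

*The local statistic.* Fix $j\le\sqrt n+1$ distinct triples. Two triples lie in at most one common quartet, so each shares at most $\sqrt n$ of its quartets with the others. If all are bad, then each has an arc sum over its unshared quartets of absolute value greater than $\varepsilon n/2$. These $j$ events are independent. By (1), each has probability at most $6n^2\exp(-\varepsilon^2n/2)$. Thus
$$\Pr[{\rm bad}(T)\ge j]\le\big(6n^5\exp(-\varepsilon^2n/2)\big)^j .$$

Taking $j=1$ and $j=\lfloor\sqrt n\rfloor+1$, the expected running time is at most
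$$O(n^4)+e^{-\Omega(n)}e^{O(\sqrt n\log n)}+e^{-\Omega(n^{3/2})}e^{O(n\log n)}=O(n^4).\qquad\square$$

The order $n^4$ is necessary for an algorithm that is always exact. Suppose that one outputs $T$ after reading fewer than $\frac13\binom n4$ entries. A random relabelling shows that some $T'$ differs from $T$ on at least $\frac23\binom n4$ quartets. Filling in the unread entries according to $T'$ makes $s(T')>s(T)$.

### The optimal failure probabilities

Let $\nu(T)$ be the number of pitchforks of $T$. For $n\ge6$ they are pairwise disjoint, and the largest possible value of $\nu(T)$ is $\lfloor n/3\rfloor$. Let $\mathcal F(T)$ be the family of $3^{\nu(T)}$ phylogenies obtained by resolving them in all possible ways. All its members have the same unlabelled shape. Put
$$\sigma=\sqrt{\frac{p(1-p)}2},\qquad\omega=\sqrt{\frac p{2(1-p)}},\qquad\rho=\frac p2+2\sigma,\qquad\kappa=\frac{1+\omega}{1-\omega}\sqrt{\frac\rho{4\pi\sigma}}.$$
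Since $p<2/3$, we have $\omega<1$ and $2\sigma<(1-p)+p/2$, so $\rho<1$.

**Theorem 8** *Fix $0<p<2/3$, assume independent errors, and put $\nu=\nu(T_{\rm true})$. If $\nu\ge1$, then C-VOTE fails with probability*
$$(1+o(1))\,\frac{\kappa\,\nu\,\rho^{n-3}}{\sqrt n},$$
*uniformly in $T_{\rm true}$. Every algorithm fails with at least $1-o(1)$ times this probability on some phylogeny of the same shape. If $\nu=0$, then C-VOTE fails with probability at most $\rho^{(2-o(1))n}$. Consequently, the least possible worst-case failure probability is $(1+o(1))\frac\kappa3\sqrt n\,\rho^{n-3}$.*

PROOF. Let $T'$ differ from $T_{\rm true}$ on $d$ quartets. Then $s(T_{\rm true})-s(T')$ is distributed as a sum $X_d$ of $d$ independent variables, equal to $1,0,-1$ with probabilities $1-p,p/2,p/2$. Since ties are broken uniformly, C-VOTE outputs $T'$ with probability at most
$$\beta_d=\Pr[X_d<0]+\tfrac12\Pr[X_d=0].$$
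Lemma 10 in Appendix A shows that $\beta_d\le\rho^d$ and $2\beta_d\sim\kappa\rho^d/\sqrt d$. By Lemma 5, the failure probability is at most
$$2\nu\beta_{n-3}+\sum_{d\ge2n-8}(2n^2)^{16d/n}\rho^d=2\nu\beta_{n-3}+\rho^{(2-o(1))n}.$$
This gives both upper bounds.

For the lower bound, draw the true phylogeny uniformly from $\mathcal F(T_{\rm true})$. Each resolution affects only the $n-3$ quartets containing its pitchfork, and these sets of quartets are disjoint. The best rule therefore chooses each resolution by plurality. Its failure probability is $1-(1-\alpha_{n-3})^\nu$, where $\alpha_{n-3}$ is the error probability of one such plurality. By Lemma 10 this equals $(1+o(1))\,2\nu\beta_{n-3}$.

Every algorithm fails at least this often on some member of the family. The failure probability of a uniformly random MQC optimum depends only on the shape, so the lower bound holds for C-VOTE on $T_{\rm true}$ itself. Taking $\nu=\lfloor n/3\rfloor$ gives the last statement. □

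For limited independence we use a result of Peled, Yadin and Yehudayoff ([14], Corollary 1.3 with equation (1.1)). For fixed $k\ge2$ and $0<\mu<1$, and all large $N$, there are $N$ bits that are $k$-wise independent, are each equal to 1 with probability $\mu$, and are all equal to 1 with probability $\Omega(N^{-\lfloor k/2\rfloor})$.

**Theorem 9** *Fix $0<p<2/3$ and $k\ge2$. For every algorithm and all large $n$, there are a phylogeny and a distribution of $k$-wise independent errors on which the algorithm fails with probability $\Omega(n^{1-\lfloor k/2\rfloor})$. For $k=2$ and $k=3$ this is a positive constant.*

PROOF. Take $T$ with $\nu=\lfloor n/3\rfloor$ pitchforks, and draw $T_{\rm true}$ uniformly from $\mathcal F(T)$. Independently of this choice, give every quartet a bit with mean $\mu=3p/2$. For each pitchfork, use an independent copy of the distribution of [14] on the $n-3$ quartets containing it. Use independent bits elsewhere.

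If the bit of $q$ is 0, put $Q(q)=T_{\rm true}(q)$. If it is 1, draw $Q(q)$ independently and uniformly from the three topologies. Each wrong topology has probability $\mu/3=p/2$, and given $T_{\rm true}$ the errors are $k$-wise independent.

With probability $1-(1-\Omega(n^{-m}))^\nu=\Omega(n^{1-m})$, all the bits of some pitchfork equal 1. Given such bits, $Q$ is independent of the resolution of that pitchfork, so the algorithm fails with probability at least $2/3$. Averaging over $\mathcal F(T)$ completes the proof. □

## Discussion and Conclusions

For fixed $0<p<2/3$ and independent errors, we have determined the least worst-case failure probability up to a factor $1+o(1)$, and attained it in $O(n^4)$ expected time. At $p=1/3$, for example, which is the end of the range treated in [1], it is $\Theta(\sqrt n\,(5/6)^n)$. Under $k$-wise independence with fixed $k\ge2$, the least worst-case failure probability is $\Theta(n^{1-\lfloor k/2\rfloor})$, and $O(n\log n)$ time suffices to attain this order.

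Theorem 4 supports the suggestion of Wu et al. that voting can tolerate other error distributions. Its proof uses the joint distribution only through (2), for sets of at least $n/8$ quartets. Suppose, for instance, that the topologies have the stated marginals and a dependency graph of maximum degree $g$. Janson's inequality [15] then gives (1) with $(g+1)N$ in place of $N$. So for $g=o(n/\log n)$, S-VOTE achieves any fixed inverse polynomial failure probability in $O(n\log n)$ time.

Our results are theoretical, and we have not implemented the algorithms. The constants in C-VOTE are far too large for practical use, and a certificate with moderate constants would be valuable. Both algorithms also rely on a common, known error probability, divided equally between the two wrong topologies. Errors of quartets inferred from shared sequence data need not satisfy these assumptions. Finally, an always exact MQC algorithm must read $\Omega(n^4)$ entries, but we do not know how few suffice to come within a factor $1+o(1)$ of the optimal failure probability.

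## Appendix A

Let $\beta_N$ be as in the proof of Theorem 8. Consider $N$ independent votes among three options, with probability $1-p$ for the true option and $p/2$ for each other option. Let $\alpha_N$ be the probability that plurality, with uniform tie-breaking, chooses wrongly.

**Lemma 10** *For fixed $0<p<2/3$, we have $\beta_N\le\rho^N$ and $\alpha_N\sim2\beta_N\sim\kappa\rho^N/\sqrt N$.*

PROOF. Let $Y_N$ be a sum of $N$ independent variables, equal to $1,0,-1$ with probabilities $\sigma/\rho$, $p/(2\rho)$, $\sigma/\rho$. We have $1-p=\sigma/\omega$ and $p/2=\sigma\omega$. Comparing the probabilities of individual sequences gives
$$\Pr[X_N=-j]=\rho^N\omega^j\Pr[Y_N=-j].$$
Summing over $j\ge0$ shows that $\beta_N\le\rho^N$.

The steps of $Y_N$ have mean 0, variance $2\sigma/\rho$ and span 1. By the local central limit theorem, $\sqrt{4\pi\sigma N/\rho}\,\Pr[Y_N=-j]$ is bounded uniformly in $N$ and $j$, and tends to 1 for each fixed $j$. Dominated convergence yields
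$$2\beta_N\sim\rho^N\sqrt{\frac\rho{4\pi\sigma N}}\Big(1+2\sum_{j\ge1}\omega^j\Big)=\frac{\kappa\rho^N}{\sqrt N}.$$

For plurality, break ties by a uniformly random priority order. Each wrong option beats the true one with probability $\beta_N$. If both do, then the true option has at most $N/3$ votes. There are at most $3^N$ such sequences of votes, each of probability at most $((1-p)p^2/4)^{N/3}$. Hence
$$2\beta_N-\rho_*^N\le\alpha_N\le2\beta_N,\qquad\rho_*=3\big((1-p)p^2/4\big)^{1/3}.$$
The arithmetic–geometric mean inequality, applied to the numbers $p/2,\sigma,\sigma$, which are not all equal, gives $\rho_*<\rho$. The claim follows. □
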